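# On the asymptotically optimal ball of convergence of Newton's method under high order conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, to first order, how much high order conditions of the type introduced by Ezquerro, González and Hernández (2013) add to Rheinboldt's radius $2/(3\gamma M)$ for Newton's method in real Banach spaces that are uniformly convex and uniformly smooth. For a large constant bound $N$ on the $k$-th derivative, with the bounds at the solution scaled accordingly, the optimal gain is asymptotic to a multiple of $(M/N)^{1/(k-2)}$. For polynomial equations of large degree $k$, on a fixed ball of radius $r>2/(3\gamma M)$, it is asymptotic to $c^*r/k$, where $c^*\approx0.8166$ is given by an explicit integral. Operators with Newton cycles show that these gains cannot be improved.

**Keywords:** Newton's method; local convergence; optimal radius; functions of exponential type

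## 1. Introduction

Throughout, $X\neq\{0\}$ and $Y$ are real Banach spaces, and $F:\Omega\to Y$ is twice continuously differentiable on an open ball $\Omega=B(x^*,r)\subset X$ whose centre solves $F(x)=0$. We say that Newton's method,

$$x_{n+1}=x_n-[F'(x_n)]^{-1}F(x_n),\qquad n\ge0,\tag{1}$$

*succeeds* from $x_0$ if this sequence is well defined, stays in $\Omega$ and converges to $x^*$. The *optimal radius* of a class of operators is the supremum of the $\varepsilon\le r$ such that the method succeeds, for every operator in the class, from every point of $B(x^*,\varepsilon)$.

The classical local conditions are the following:

- **(C₁)** $[F'(x^*)]^{-1}$ exists and $\|[F'(x^*)]^{-1}\|\le\gamma$.
- **(C₂)** $\|F''(x)\|\le M$ for $x\in\Omega$.

We fix $\gamma,M>0$ and a finite $r>R_0:=2/(3\gamma M)$. Dennis and Schnabel [1] give the radius $1/(2\gamma M)$. The optimal radius is $R_0$, as follows from Rheinboldt [2] and from Traub and Woźniakowski [3]. For $\gamma=M=1$, the limiting example is $t-t|t|/2$, whose second derivative jumps at the solution.

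Ezquerro, González and Hernández [4] replace (C₂) by bounds on higher derivatives, with polynomial equations as a main motivation. When their bounding function $\omega$ is constant, the condition reads as follows, for some $k\ge3$:

- **(C₃)** $F$ is of class $C^k$, $\|F^{(k)}(x)\|\le N$ for $x\in\Omega$, and $\|F^{(i)}(x^*)\|\le\alpha_i$ for $2\le i\le k-1$.

From an example, they conjecture that a large enough $k$ always improves on the ball of [1]. Their analysis is continued in [5]. A comparison of this kind concerns operators that satisfy both (C₂) and (C₃), and it leads to the question studied here: how much can information of order $k$ add to $R_0$?

The sharp general tool available is the majorant theorem of Wang [6]; see also Ferreira [7]. If $\gamma\|F''(x)\|\le L(\|x-x^*\|)$ with $L$ non-decreasing, it gives the radius $\min\{r,R\}$, where

$$\int_0^R(R+t)L(t)\,dt=R.\tag{2}$$

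This gives nothing beyond $R_0$ for a class containing an operator with $\|F''(x^*)\|=M$. Both the polynomial operators of degree at most $k$ and the class defined by (C₃) with $\alpha_2\ge M$ are of this kind.

In this work, we find the exact first order gain when $X$ is uniformly convex and uniformly smooth. This covers $\mathbb R$, Hilbert spaces and $L^p$ for $1<p<\infty$. Write the data as

$$N=M\ell^{2-k},\qquad \alpha_i=a_iM\ell^{2-i},\qquad a=(a_2,\dots,a_{k-1})\in[0,\infty]^{k-2},\tag{3}$$

where $a_i=\infty$ means that no bound is imposed. For fixed $k$ and $a$, we prove that the optimal radius under (C₁)–(C₃) is $R_0+c_k(a)\ell+o(\ell)$ as $\ell\to0$. The constant does not depend on $X$ and lies between its values $c_k(\infty)$ and $c_k(0)$ for the two extreme choices of $a$. As $k\to\infty$, we have $c_k(0)\sim4k/(3\pi)$ and $c_k(\infty)\to c^*$, where

$$c^*=\frac4{3\pi}\int_{-\infty}^{\infty}\frac{dy}{A(iy)^2},\qquad A(z)=e^{-iz}\,{}_1F_1\!\left(\tfrac12+i\kappa;1;2iz\right),\qquad\kappa=\frac{\log2}{\pi}.\tag{4}$$

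For polynomial operators of degree at most $k$ satisfying (C₁) and (C₂), the optimal radius is $R_0+c^*r/k+o(1/k)$. Numerical quadrature gives $c^*\approx0.8166$; no proof uses this value. We do not estimate the remainder terms.

The constant $c^*$ comes from approximating the sign function in $L^1$ by functions of exponential type. The unconstrained and one-sided problems are classical [8], and a one-sided problem with monotonicity is solved in [9]. Here the approximant must take values in $[-1,1]$, and the two half-lines have weights in the ratio $4:1$. We have not found this variant in the literature. Its solution uses the interpolation method of Holt and Vaaler [10] (see also [11]) and a quadrature formula related to those with nodes at Bessel zeros [12].

Section 2 reduces the optimal radius to a problem in one variable. Section 3 treats large $k$ and polynomial equations. Section 4 contains an example and a comparison with (2).

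## 2. Local convergence and the optimal radius

Replacing $F$ by $x\mapsto\gamma M[F'(x^*)]^{-1}F(x^*+x/(\gamma M))$ multiplies $r$, $\ell$ and all radii by $\gamma M$ and preserves (3). Conversely, every operator satisfying the resulting conditions arises in this way, with $Y=X$. In the proofs we may therefore assume

$$x^*=0,\qquad F'(0)=I,\qquad\|F''\|\le1,\qquad R_0=\tfrac23<r.\tag{5}$$

We put $m=k-2$. For measurable $g:\mathbb R\to[-1,1]$, define

$$I_+(g)=\int_0^\infty(1-g),\qquad I_-(g)=\int_{-\infty}^0(1+g),\qquad J(g)=\frac{8I_+(g)+2I_-(g)}{15}.$$

The first lemma extracts such a function from any failure of the method just outside the ball of radius $R_0$.

**Lemma 1.** *Let $X$ be uniformly convex and uniformly smooth, let $c,K$ be constants, and let $\ell_j\to0^+$. Let $F_j$ be $C^3$ operators satisfying (5) and $\|F_j'''(x)\|\le K/\ell_j$ for $\|x\|\le r/2$. Suppose that Newton's method for $F_j$ fails from a point of norm at most $\frac23+c\ell_j$. Then there are unit vectors $u^j\in X$ and $\lambda^j\in X^*$ such that a subsequence of*

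$$g_j(s)=-\lambda^jF_j''(\ell_jsu^j)(u^j,u^j)$$

*converges locally uniformly to a function $g:\mathbb R\to[-1,1]$ with $J(g)\le c$.*

**Proof.** We omit the index $j$; limits refer to $j\to\infty$ with $n$ fixed. Write $x_n=t_nu_n$ with $t_n=\|x_n\|$, $\|u_n\|=1$, and choose $\lambda_n\in X^*$ with $\|\lambda_n\|=\lambda_nu_n=1$. We take $u^j=u_0$ and $\lambda^j=\lambda_0$. The $g_j$ are bounded by $1$ and are $K$-Lipschitz for $|s|\le r/(2\ell)$, so we may assume that they converge locally uniformly to some $g$.

If $t_n<\min\{1,r\}$, then $F'(x_n)$ is invertible. Expressing both sides of $F'(x_n)x_{n+1}=F'(x_n)x_n-F(x_n)$ in terms of $F''$ gives

$$x_{n+1}=\int_0^{t_n}F''(su_n)(u_n,\,su_n-x_{n+1})\,ds.$$

Applying $\lambda_{n+1}$, we obtain

$$t_{n+1}=\frac{t_n^2/2-D_n}{1-t_n},\tag{6}$$

where

$$D_n=\int_0^{t_n}\Big(s\big[1-\lambda_{n+1}F''(su_n)(u_n,u_n)\big]+t_{n+1}\big[1+\lambda_{n+1}F''(su_n)(u_n,u_{n+1})\big]\Big)ds.\tag{7}$$

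Both brackets are non-negative. By (6), the method succeeds as soon as some $t_n<\frac23$, so this never happens. The function $t^2/(2-2t)$ fixes $\frac23$ and has derivative $4$ there. Induction now shows that, for every fixed $n$ and all large $j$, the point $x_n$ is defined and $t_n=\frac23+\ell e_n$ with $0\le e_n=O(1)$. Moreover, $D_n=O(\ell)$ and

$$e_{n+1}=4e_n-3D_n/\ell+o(1).\tag{8}$$

The integrand in (7) is at least $s+t_{n+1}-\|su_n-t_{n+1}u_{n+1}\|$, which is non-negative and non-decreasing in $s$. Its value at $s=\frac13$ is therefore at most $3D_n$. Hence $\|u_n-2u_{n+1}\|\to3$, and so $\|u_n-u_{n+1}\|\to2$. Uniform convexity gives $\|u_n+u_{n+1}\|\to0$.

It follows that $(\lambda_n-\lambda_{n+1})u_n\to2$. Since $X$ is uniformly smooth, $X^*$ is uniformly convex, and $\|\lambda_n+\lambda_{n+1}\|\to0$. Thus

$$u_n=(-1)^nu_0+o(1),\qquad\lambda_n=(-1)^n\lambda_0+o(1).$$

Fix $T>0$. By the bound on $F'''$, uniformly for $0\le s\le T$,

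$$\lambda_{n+1}F''(\ell su_n)(u_n,u_{n+1})=-(-1)^ng\big((-1)^ns\big)+o(1).$$

Keeping only the second bracket in (7), on the interval $[0,T\ell]$, we deduce from (8) that

$$2\int_0^T\Big(1-(-1)^ng\big((-1)^ns\big)\Big)ds\le4e_n-e_{n+1}+o(1).$$

Multiply by $4^{-n-1}$ and sum over $0\le n<q$. The right side telescopes to at most $e_0+o(1)\le c+o(1)$. Let first $j$, and then $q$ and $T$, tend to infinity. The sums of $2\cdot4^{-n-1}$ over even and odd $n$ are $\frac8{15}$ and $\frac2{15}$, so $J(g)\le c$. □

The converse construction needs no assumption on $X$. Fix $u\in X$ and $\lambda\in X^*$ with $\|u\|=\|\lambda\|=\lambda u=1$.

**Lemma 2.** *Let $J(g)<\infty$ and $\ell_j\to0^+$. Let $g_j:(-r/\ell_j,r/\ell_j)\to[-1,1]$ be continuous, with $\int_{|s|<r/\ell_j}|g_j-g|\to0$. Define*

$$f_j(0)=0,\quad f_j'(0)=1,\quad f_j''(t)=-g_j(t/\ell_j),\qquad F_j(x)=x+\big(f_j(\lambda x)-\lambda x\big)u.$$

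*Then $F_j$ satisfies (5) and, for large $j$, Newton's method for $F_j$ has a cycle of period two through a point of norm $\frac23+J(g)\ell_j+o(\ell_j)$.*

**Proof.** We again omit $j$. We have $F'(0)=I$ and $\|F^{(i)}(x)\|=|f^{(i)}(\lambda x)|$ for $i\ge2$, whenever these derivatives exist. On the line $\mathbb Ru$, iteration (1) is the iteration of $\psi(t)=t-f(t)/f'(t)$.

Let $t=\frac23+e\ell$. Uniformly for bounded $e$,

$$f'(t)=1-t+\ell I_+(g)+o(\ell),$$

$$f(t)-tf'(t)=\frac{t^2}2-\ell\int_0^{t/\ell}\ell s\,\big(1-g_j(s)\big)\,ds=\frac{t^2}2+o(\ell).$$

For the last equality, replace $g_j$ by $g$ and use dominated convergence. Together with the same computation at $-t$, this gives

$$\psi\big(\pm(\tfrac23+e\ell)\big)=\mp\Big(\tfrac23+\big(4e-2I_\pm(g)\big)\ell+o(\ell)\Big).$$

Consequently, $\psi(\psi(t))-t=15\,(e-J(g))\,\ell+o(\ell)$. The intermediate value theorem provides a zero with $e=J(g)+o(1)$. □

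Let $W_k(a)$ be the set of functions $g:\mathbb R\to[-1,1]$ of class $C^{m-1}$ such that $g^{(m-1)}$ is $1$-Lipschitz and $|g^{(i)}(0)|\le a_{i+2}$ for $0\le i<m$. Put

$$c_k(a)=\inf\{J(g):g\in W_k(a)\}.\tag{9}$$

This number is finite: take a smooth function with values in $[-1,1]$ that vanishes near $0$ and equals $\operatorname{sgn}s$ for large $|s|$, and dilate it.

**Theorem 3.** *Let $X$ be uniformly convex and uniformly smooth, let $r>R_0$, and fix $k\ge3$ and $a\in[0,\infty]^{k-2}$. The optimal radius under (C₁)–(C₃), with the data (3), is*

$$\frac2{3\gamma M}+c_k(a)\,\ell+o(\ell)\qquad\text{as }\ \ell=(M/N)^{1/(k-2)}\to0,$$

*and $c_k(a)>0$. The upper estimate holds in every non-zero real Banach space.*

**Proof.** We use the inequality for intermediate derivatives [13]: if $|\phi|\le1$ and $|\phi^{(m)}|\le1$ on an interval of length $1$, then all derivatives of order at most $m$ are bounded there by a constant $K=K(m)$. In particular, the functions in $W_k(a)$ are $K$-Lipschitz, so $c_k(a)>0$.

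Applying the inequality to $\phi(s)=\lambda F''(x+\ell sv)(v_1,v_2)$, with arbitrary unit $\lambda,v,v_1,v_2$, gives $\|F'''(x)\|\le K/\ell$ for $\|x\|\le r/2$ and $\ell<r/2$.

Suppose that the optimal radius is less than $\frac23+c\ell_j$ along a sequence $\ell_j\to0$. Lemma 1 applies, and its functions satisfy $|g_j|\le1$, $|g_j^{(m)}|\le1$ and $|g_j^{(i)}(0)|\le a_{i+2}$. By the Arzelà–Ascoli theorem, their limit belongs to $W_k(a)$. Hence $c\ge c_k(a)$, which is the lower estimate.

For the upper estimate, apply Lemma 2 with $g_j=g$ to a smooth $g\in W_k(a)$ with $J(g)<\infty$. The resulting operators satisfy (C₃). It remains to see that smooth functions suffice in (9).

Let $g\in W_k(a)$ have $J(g)<\infty$, and let $g_\epsilon$ be its mollification. Let $P_\epsilon$ be the Taylor polynomial of degree $m-1$ of $g-g_\epsilon$ at $0$, so that $P_\epsilon\to0$. Choose smooth compactly supported $\chi_0,\chi_1$ with values in $[0,1]$, such that $\chi_0=1$ near $0$ and $\chi_1=1$ on the support of $\chi_0$. Set

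$$\tilde g_\epsilon=(1-\delta_\epsilon\chi_1)(g_\epsilon+\chi_0P_\epsilon),\qquad\delta_\epsilon=\max|\chi_0P_\epsilon|.$$

For small $\epsilon$ we have $|\tilde g_\epsilon|\le1$ and $\tilde g_\epsilon^{(i)}(0)=(1-\delta_\epsilon)g^{(i)}(0)$ for $i<m$. Also, $\sup|\tilde g_\epsilon^{(m)}|\le1+o(1)$ and $\|\tilde g_\epsilon-g\|_{L^1}\to0$. For fixed $\theta\in(0,1)$ and small $\epsilon$, the function $\tilde g_\epsilon(\theta s)$ is therefore a smooth element of $W_k(a)$, and its value of $J$ tends to $J(g)/\theta$. Now let $\theta\to1$. □

**Remark 4.** The lower estimate requires some assumption on $X$. On $\mathbb R^3$ with the max-norm, consider the operator with components $x_i-\frac14(x_i^2+2x_ix_{i+1}-x_{i+1}^2)$, indices being taken modulo $3$. It satisfies (5) and $F'''=0$. Substitution shows that Newton's method runs through the cyclic permutations of $\frac23(-1,1,1)$. In this space there is thus no gain over $R_0$, either for $a_2\ge1$ or for polynomial equations.

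## 3. Large values of $k$ and polynomial equations

Let $\mathcal E$ be the set of entire functions of exponential type at most $1$ that map $\mathbb R$ into $[-1,1]$. Standard facts on such functions can be found in [14].

**Theorem 5.** *The minimum of $J$ on $\mathcal E$ is the number $c^*$ in (4). It is attained by a function $g^*$ with $|g^*(s)-\operatorname{sgn}s|\le C/(1+s^2)$ on $\mathbb R$.*

**Proof.** Put $h(z)=\frac12(1+g(2z))$, $w_+=\frac45$ and $w_-=\frac15$. Then $h$ has type at most $2$ and maps $\mathbb R$ into $[0,1]$, and

$$J(g)=\tfrac83E(h),\qquad E(h)=w_+\int_0^\infty(1-h)+w_-\int_{-\infty}^0h.$$

We have to show that the minimum of $E$ is $E^*=\frac1{2\pi}\int_{\mathbb R}A(iy)^{-2}dy$.

*Step 1: the function $A$.* By Kummer's equation, $A$ is the entire solution of

$$(zA')'+(z+2\kappa)A=0,\qquad A(0)=1.\tag{10}$$

It is real on $\mathbb R$, and changing $z$ to $-z$ amounts to changing $\kappa$ to $-\kappa$.

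If $A(z)=0$, multiply the equation for $\phi(t)=A(zt)$ by $\bar\phi$ and integrate over $[0,1]$. This gives

$$z^2\int_0^1t|\phi|^2+2\kappa z\int_0^1|\phi|^2-\int_0^1t|\phi'|^2=0,$$

a quadratic equation with positive discriminant. So all zeros $\xi$ of $A$ are real, and by (10) they are simple.

We use the expansion of ${}_1F_1$ for large argument [15, 13.7.2], together with $|\Gamma(\frac12+i\kappa)|^2=\pi/\cosh\pi\kappa$ and $w_\pm=(1+e^{\mp2\pi\kappa})^{-1}$. For suitable real $\beta_\pm$, it gives

$$A(\pm z)=(\pi w_\pm z)^{-1/2}\Big(\cos(z\pm\kappa\log z+\beta_\pm)+O\big(e^{|\operatorname{Im}z|}/|z|\big)\Big),\qquad\operatorname{Re}z\ge0,\ |z|\ge1.\tag{11}$$

Thus $A$ has type $1$ and has zeros of both signs. Differentiating (11) near the real axis, by Cauchy's estimate, shows that the weights $\mu_\xi=1/(|\xi|A'(\xi)^2)$ are bounded.

*Step 2: a quadrature formula.* For $\operatorname{Im}z>0$, let

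$$Q(z)=\int_z^{z+i\infty}\frac{d\zeta}{\zeta A(\zeta)^2}.$$

By (11), $Q(z)=O(e^{-2\operatorname{Im}z})$ for $\operatorname{Im}z\ge1$, and $Q'(z)=-1/(zA(z)^2)$. At a zero of $A$ we have $\xi A''(\xi)+A'(\xi)=0$, so $Q'$ has no residue there. Hence $Q$ continues meromorphically across each open real half-axis, with simple poles of residue $\mu_\xi\operatorname{sgn}\xi$. Its imaginary part is constant on each half-axis, and its singularity at $0$ is logarithmic.

For each choice of sign, let $v\to\infty$ through values with $v\pm\kappa\log v+\beta_\pm\in\pi\mathbb Z$. On the ray $\zeta=\pm v+iy$, $y\ge0$, formula (11) shows that $1/(\zeta A(\zeta)^2)$ is bounded by $Ce^{-2y}$ and tends to $\pm\pi w_\pm/\cosh^2y$. Therefore

$$|Q(\pm v+iy)|\le Ce^{-2y},\qquad\operatorname{Im}Q(\pm x)=\pm\pi w_\pm\quad(x>0,\ A(\pm x)\neq0).$$

Let $E(h)<\infty$, $0<\theta<1$ and $h_\theta(z)=h(\theta z)$. By the Phragmén–Lindelöf theorem, $|h_\theta|$ and $|1-h_\theta|$ are at most $e^{2\theta|\operatorname{Im}z|}$. The real translates of $h_\theta$ thus form a normal family. Since $E(h)<\infty$, it follows that $h_\theta(v+iy)\to1$ and $h_\theta(-v+iy)\to0$ for every $y$.

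Integrate $(1-h_\theta)Q$ around the upper half-strip with base $[0,v]$, and $h_\theta Q$ around the one with base $[-v,0]$, passing above the poles. The integrals along the outer sides tend to zero by dominated convergence. Taking imaginary parts, we find

$$w_+\int_0^\infty(1-h_\theta)=\sum_{\xi>0}\mu_\xi\big(1-h_\theta(\xi)\big)+\frac1\pi\operatorname{Im}\int_0^{i\infty}(1-h_\theta)Q\,dz,$$

$$w_-\int_{-\infty}^0h_\theta=\sum_{\xi<0}\mu_\xi h_\theta(\xi)+\frac1\pi\operatorname{Im}\int_0^{i\infty}h_\theta Q\,dz.$$

Integration by parts gives $\int_0^{i\infty}Q\,dz=i\int_0^\infty A(iy)^{-2}dy$, whose imaginary part is $\pi E^*$. Adding the two identities yields

$$\frac{E(h)}\theta=E^*+\sum_{\xi>0}\mu_\xi\big(1-h(\theta\xi)\big)+\sum_{\xi<0}\mu_\xi h(\theta\xi).\tag{12}$$

Both sums are non-negative. Letting $\theta\to1$, we obtain $E(h)\ge E^*$.

*Step 3: the extremal function.* Hadamard's factorization reads $A(z)=e^{-2\kappa z}\prod_\xi(1-z/\xi)e^{z/\xi}$. Each $(1-iy/\xi)^{-1}e^{-iy/\xi}$ is the characteristic function of an affine image of an exponential random variable. By Lévy's continuity theorem, $A(iy)^{-2}$ is a characteristic function. It is integrable, so it has a bounded probability density $p$.

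Let $\xi_-<0<\xi_+$ be the zeros of $A$ next to the origin. Shifting the line of integration in the inversion formula gives $p(t)=O(e^{-\sigma t})$ for every $\sigma\in(\xi_-,\xi_+)$. Hence $A(z)^{-2}=\int_{\mathbb R}e^{zt}p(t)\,dt$ for $\xi_-<\operatorname{Re}z<\xi_+$, and

$$h(z)=\begin{cases}A(z)^2\displaystyle\int_0^\infty e^{zt}p(t)\,dt,&\operatorname{Re}z<\xi_+,\\[2mm]1-A(z)^2\displaystyle\int_{-\infty}^0e^{zt}p(t)\,dt,&\operatorname{Re}z>\xi_-,\end{cases}\tag{13}$$

defines an entire function. It has type at most $2$, because $|h|\le1+|A|^2$. Clearly $h\ge0$ on $(-\infty,\xi_+)$ and $h\le1$ on $(\xi_-,\infty)$.

For the remaining inequalities we use Sonin's argument [16, §7.31]. By (10),

$$S=A^2+\frac{x}{x+2\kappa}A'^2\qquad\text{satisfies}\qquad S'=-\frac{2(x+\kappa)}{(x+2\kappa)^2}A'^2.$$

For $x\ge0$ this gives $A(x)^2\le S(0)=1$, and then $h(x)\ge0$ by the second line of (13).

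Since $A'(0)=-2\kappa<0$, the maximum of $A$ on $[\xi_-,0]$ is attained at an interior point $\eta$. Integrating (10) gives $\int_\eta^0(x+2\kappa)A(x)\,dx=0$, so $\eta<-2\kappa$. Thus $S$ is non-decreasing on $(-\infty,\eta]$, and $A(x)^2\le S(\eta)=A(\eta)^2$ there. The first line of (13) now gives $h(x)\le h(\eta)\le1$ for $x\le\eta$. So $0\le h\le1$ on $\mathbb R$.

Finally, by (13) and (11),

$$|h(x)-\mathbf 1_{x>0}|\le\frac{A(x)^2\sup p}{|x|}=O(x^{-2}),$$

and the left side vanishes at every zero of $A$. In particular, $E(h)<\infty$. Since $\sum\mu_\xi\xi^{-2}<\infty$, the sums in (12) tend to zero as $\theta\to1$. Hence $E(h)=E^*$, and we take $g^*(s)=2h(s/2)-1$. □

We can now treat polynomial equations.

**Theorem 6.** *Let $X$ be uniformly convex and uniformly smooth, and let $r>R_0$. The optimal radius for the continuous polynomial operators of degree at most $k$ that satisfy (C₁) and (C₂) is*

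$$\frac2{3\gamma M}+c^*\,\frac rk+o\Big(\frac1k\Big)\qquad\text{as }k\to\infty.$$

*The upper estimate holds in every non-zero real Banach space.*

**Proof.** Put $\ell=r/m$, so that $\ell=r/k+O(k^{-2})$. By Bernstein's inequalities [13], a polynomial $P$ of degree at most $m$ with $|P|\le1$ on $(-1,1)$ satisfies

$$|P'(0)|\le m,\qquad|P(z)|\le\big(|z|+\sqrt{1+|z|^2}\big)^m\le e^{m|z|}.$$

The first inequality, applied to $F''$ along segments of length $r$, gives $\|F'''(x)\|\le2/\ell$ for $\|x\|\le r/2$. So Lemma 1 applies. The second shows that its functions satisfy $|g_j(z)|\le e^{|z|}$ on $\mathbb C$. By Montel's theorem, their limit belongs to $\mathcal E$, and Theorem 5 gives the lower estimate.

For the upper estimate, let $d=g^*-\operatorname{sgn}$. The distributional Fourier transform of $g^*$ is supported in $[-1,1]$, so

$$\hat d(y)=\int_{\mathbb R}d(s)e^{-isy}ds=-\frac2{iy}\qquad(|y|>1).$$

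Consider the continuous periodic function

$$T(\tau)=\operatorname{sgn}\sin\tau+\sum_{q\in\mathbb Z}\Big[d\big(m(\tau+2\pi q)\big)+d\big(m(\pi-\tau+2\pi q)\big)\Big].$$

For integers $\nu$ with $|\nu|>m$,

$$\int_0^{2\pi}T(\tau)e^{-i\nu\tau}d\tau=\frac{2(1-(-1)^\nu)}{i\nu}+\frac{\hat d(\nu/m)+(-1)^\nu\hat d(-\nu/m)}m=0.$$

As $T(\pi-\tau)=T(\tau)$, we have $T(\tau)=P_m(\sin\tau)$ for a real polynomial $P_m$ of degree at most $m$.

The decay of $d$ gives $|T(\tau)-g^*(m\tau)|\le C_1m^{-2}$ for $|\tau|\le\pi/2$, with $C_1$ independent of $m$. Therefore

$$g_m(s):=\frac{P_m(s/m)}{1+C_1m^{-2}}=g^*\big(m\arcsin(s/m)\big)+O(m^{-2})$$

is bounded by $1$ in modulus on $[-m,m]$. Since $|m\arcsin(s/m)|\ge|s|$, the decay of $d$ and dominated convergence give $\int_{-m}^m|g_m-g^*|\to0$. Lemma 2 now produces polynomial operators of degree at most $k$ with a Newton cycle through a point of norm $\frac23+c^*\ell+o(\ell)$. □

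We return to Theorem 3. By (9), $c_k(\infty)\le c_k(a)\le c_k(0)$, so the following result describes the range of the constant when $k$ is large.

**Theorem 7.** *We have $c_k(\infty)\le c^*$ for every $k\ge3$, and*

$$\lim_{k\to\infty}c_k(\infty)=c^*,\qquad\lim_{k\to\infty}\frac{c_k(0)}k=\frac4{3\pi}.$$

**Proof.** Bernstein's inequality gives $\mathcal E\subset W_k(\infty)$, so $c_k(\infty)\le c^*$. Conversely, Kolmogorov's inequality [13] bounds all derivatives of order less than $m$ of a function in $W_k(\infty)$ by $\pi/2$. As $k\to\infty$, every sequence of near-minimizers therefore has a subsequence converging locally uniformly to a function with all derivatives bounded by $\pi/2$. This limit lies in $\mathcal E$, and Fatou's lemma gives $\liminf c_k(\infty)\ge c^*$.

When $a=0$, the two half-lines can be treated independently. Substituting $G(t)=g(mt)$, we obtain $c_k(0)=\frac23m\sigma_m$. Here $\sigma_m$ is the infimum of $\int_0^\infty(1-G)$ over all $G:[0,\infty)\to[-1,1]$ such that $G^{(i)}(0)=0$ for $i<m$ and $G^{(m-1)}$ is $m^m$-Lipschitz. We show that $\sigma_m\to2/\pi$.

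We use the transfer function of Butterworth's filter [17],

$$H_m(z)=\prod_{q=1}^m\Big(1-\frac z{z_q}\Big)^{-1},\qquad z_q=im\,e^{i(2q-1)\pi/(2m)}.$$

Its poles satisfy $|z_q|=m$, $\operatorname{Re}z_q\le-1$ and $\sum_q1/z_q=-1/(m\sin\frac\pi{2m})$. Multiplying conjugate factors and expanding $\log H_m$, we get

$$|H_m(iy)|^2=\frac1{1+(y/m)^{2m}},\qquad H_m(z)\to e^{-2z/\pi}\ \text{ locally uniformly in }\mathbb C.\tag{14}$$

*Lower bound.* Let $G_m$ be admissible, with Laplace transform $\Lambda_m$. Integrating by parts $m$ times gives

$$|\Lambda_m(1+z)|\le\min\{1,(m/|1+z|)^m\}\qquad(\operatorname{Re}z\ge0).$$

So $\Lambda_m(1+z)/H_m(z)$ is bounded in this half-plane. By (14), its modulus is at most $\sqrt2$ on the boundary, and hence throughout.

Every subsequence of $(G_m)$ has a further subsequence with a weak* limit $G$ in $L^\infty$. The Laplace transform of $G$ satisfies $|\Lambda(1+z)|\le\sqrt2\,e^{-2\operatorname{Re}z/\pi}$. Now $\Lambda(1+z)/(1+z)$ is the transform of $e^{-t}\int_0^tG$, and its product with $e^{2z/\pi}$ lies in the Hardy space $H^2$ of the half-plane. By the Paley–Wiener theorem, $\int_0^{2/\pi}G=0$. Since $1-G_m\ge0$, we conclude that $\liminf\sigma_m\ge2/\pi$.

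*Upper bound.* Fix $\epsilon>0$. Choose a smooth non-decreasing $\Phi$ that vanishes on $(-\infty,0]$ and equals $1-\epsilon^2/t^2$ for $t\ge2\epsilon$. Then $\int_0^\infty(1-\Phi)\le3\epsilon$. Put $\varphi=\Phi'$. The functions $\varphi$, $t\varphi$, $t^2\varphi$ and all their derivatives are in $L^2$. Therefore $\hat\varphi$, $\hat\varphi'$ and $\hat\varphi''$ are integrable against every polynomial weight.

Let $b_m$ be the real, exponentially decaying function on $[0,\infty)$ with Laplace transform $H_m$, and set $G_m=b_m*\Phi$. This function is smooth and vanishes on $(-\infty,0]$. By (14), for large $m$,

$$|G_m^{(m)}|\le\frac1{2\pi}\int_{\mathbb R}|y|^{m-1}|H_m(iy)\hat\varphi(y)|\,dy\le\frac{\|\hat\varphi\|_{L^1}}{2\pi}\,m^{m-1}\le m^m.$$

The difference $\Delta_m(t)=G_m(t)-\Phi(t-2/\pi)$ has Fourier transform $V_m\hat\varphi$, where

$$V_m(y)=\frac{H_m(iy)-e^{-2iy/\pi}}{iy}.$$

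By (14), $V_m$ and its derivatives tend to zero locally uniformly. Separating $|y|\le m/2$ from $|y|>m/2$ shows that $\sum_q|iy-z_q|^{-1}\le2+2|y|$. Logarithmic differentiation of $H_m$ then bounds $V_m$, $V_m'$ and $V_m''$ by $C(1+y^2)$, uniformly in $m$. By dominated convergence, $\hat\Delta_m$ and $\hat\Delta_m''$ tend to zero in $L^1$, and so

$$\sup_t\,(1+t^2)|\Delta_m(t)|\to0.$$

We have $\Phi\ge0$, and $(1+t^2)(1-\Phi(t-2/\pi))$ is bounded below by a positive constant. Thus $|G_m|\le1$ for large $m$, so $G_m$ is admissible, and $\limsup\sigma_m\le2/\pi+3\epsilon$. □

## 4. An example

We work out the case $k=3$. If $g\in W_3(a)$ and $g(0)=b$, then $I_\pm(g)\ge(1\mp b)^2/2$, with equality for the truncation of $b+s$ to $[-1,1]$. Therefore

$$c_3(a)=\frac{5-6b+5b^2}{15},\qquad b=\min\{a_2,\tfrac35\}.$$

Take $\gamma=M=\alpha_2=1$, $r=1$ and $b=\frac35$. For $\frac85\ell\le t<1$, the Newton function of Lemma 2 is

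$$\psi(t)=-\frac{t^2/2-4\ell^2/375}{1-t+2\ell/25},\qquad\psi(-t)=\frac{t^2/2-256\ell^2/375}{1-t+32\ell/25}.$$

For $N=10$, that is $\ell=0.1$, one finds numerically the cycle $\{0.6881\ldots,\,-0.7400\ldots\}$. The first two terms in Theorem 3 give $\frac23+\frac{16}{750}=0.688$.

The extreme constants for $k=4$ are also explicit. Taylor's formula gives $|g'|\le\sqrt{2(1-|g|)}$ on $W_4(\infty)$. So $g$ is nowhere closer to the sign function than a suitable translate of the odd function equal to $1-\frac12(\sqrt2-s)_+^2$ for $s\ge0$. The best translate takes the value $\frac35$ at the origin. If $a=0$, the same inequality and $|g|\le s^2/2$ give $I_\pm(g)\ge1$. Equality holds for the odd function with $g''=1$ on $(0,1)$, $g''=-1$ on $(1,2)$ and $g=1$ afterwards.

Table 1 collects these values. Its last column gives the corresponding coefficient for Wang's radius (2) when $a=0$ and $L$ is obtained from Taylor's formula, namely $L(t)=\gamma M\min\{1,(t/\ell)^m/m!\}$. This coefficient is $\frac23\frac m{m+1}(m!)^{1/m}$.

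**Table 1.** Coefficients of $\ell$ in the radius of convergence.

| $k$ | $c_k(\infty)$ | $c_k(0)$ | From (2), $a=0$ |
|---|---|---|---|
| $3$ | $\frac{16}{75}=0.2133\ldots$ | $\frac13$ | $\frac13$ |
| $4$ | $\frac{4\sqrt2}{15}-\frac{16}{45\sqrt5}=0.2181\ldots$ | $\frac23$ | $\frac{4\sqrt2}9=0.6285\ldots$ |
| $\to\infty$ | $\to c^*\approx0.8166$ | $\sim\frac{4k}{3\pi}$ | $\sim\frac{2k}{3e}$ |

Three conclusions follow, in the spaces of Theorem 3 and for small $\ell$. First, if $\alpha_2\ge M$, the majorant theorem gives only $R_0$ for the class, whereas the optimal radius is strictly larger. Second, if all $\alpha_i$ vanish, the optimal coefficient exceeds that of the Taylor majorant by a factor tending to $2e/\pi=1.73\ldots$ as $k\to\infty$. Third, the operators with cycles constructed in Theorem 3 satisfy both the conditions of [4] and those of [1]. No refinement of the analysis in [4], even one that also uses (C₂), can therefore improve on the coefficient $c_k(a)$.
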